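# Neuronal avalanches without timescales separation: exponents of a driven, sparsely recorded branching network

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, a neuronal avalanche is a run of non-empty time bins, recorded from a network whose input never stops. Das and Levina studied input that arrives during avalanches but keeps them apart, and asked what happens once they overlap and must be identified by binning. We answer this question for a finite, densely connected branching network with refractory neurons and constant input of effective strength $\theta$. The network is stationary and approaches criticality. Spikes are sampled sparsely and independently. Bins hold at least a constant number of spikes on average, and are short on the timescale of the recorded rate.

For bins of $\mu$ mean inter-spike intervals, a slightly subcritical network has size and duration exponents $2+\theta/\mu$, up to logarithmic factors and below an explicit cutoff. At the critical point itself, the same analysis gives log-normal tails. When $\mu$ is much larger than the logarithm of the correlation time, one recording shows successive power laws with size and duration exponents $(2,2)$, $(3/2,3/2)$ and, if $\theta<1$, $((3-\theta)/2,\,2-\theta)$. Size grows with duration $T$ as $T\log T$ in the first two windows and as $T^2$ in the third. All the power laws are proved with exact constants.

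## 1 Introduction

Power laws in neuronal avalanches are a main argument for criticality in the cortex [2]. A critical branching process predicts size exponent $3/2$, duration exponent $2$, and size proportional to the square of duration. Recordings are more diverse. Exponents change with the bin width [2, 3], and reported size exponents range from about $1$ to $3$. The size–duration exponent is often between $1.1$ and $1.3$ [4, 5], but returns to $2$ after temporal coarse-graining [6]. Some spike avalanches are better described by a log-normal law [7].

The branching prediction assumes that each cascade ends before the next input arrives. Das and Levina [1] relaxed this assumption while keeping avalanches separate, and derived the exponent $5/4$ in their levels model. This exponent has since been placed in a hierarchy of feedforward critical cascades [8]. They named the full elimination of timescales separation as their most important open question. They also suggested that binning would then cut cascades into pieces, which could account for exponents near $2$.

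Several ingredients of an answer are known. When a driven branching process is fully observed, its excursions from silence have input-dependent exponents [9, 10, 11]. Thresholding the activity creates a spurious exponent $3/2$ [12, 13]. Independent neurons with a slowly varying common rate give mixtures of geometric laws, which resemble power laws for suitable prescribed rate distributions [5, 14, 15]. For Hawkes processes, simulations and scaling arguments show a resolution-dependent crossover between the size exponents $2$ and $3/2$ [16]. Sampling and binning of branching models are studied further in [17, 18, 19]. We know of no rigorous derivation of the binned avalanche law from the dynamics of a driven network.

Here we give such a derivation for the fully connected branching model of [1] and its multi-population version. The input is always on, the network is near criticality, and the recording is sparse in the sense of Section 2.3. Rate mixing, thresholding and true excursions turn out to govern three consecutive ranges of one distribution. We locate these ranges and compute the tails in each. The measured exponent becomes an explicit function of input and bin width.

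## 2 Models

### 2.1 The driven branching model

The network consists of $d$ populations of $N$ neurons, and time is discrete. Fix a primitive non-negative matrix $A$ with Perron root $1$, a non-zero input vector $\phi\ge0$, and a refractory period $\varrho\ge1$.

A neuron that has fired in the last $\varrho$ steps cannot fire. Any other neuron of population $i$ is excited by each active neuron of population $j$ with probability $\sigma A_{ij}/N$, and by the input with probability $\phi_i/N$, all independently. Given the past, the spike numbers are thus independent binomials:
$$Z_{n+1}(i)\sim \mathrm{Bin}\Big(N-\sum_{j=0}^{\varrho-1}Z_{n-j}(i),\ \Pi_i\Big),\qquad \Pi_i=1-\Big(1-\frac{\phi_i}{N}\Big)\prod_j\Big(1-\frac{\sigma A_{ij}}{N}\Big)^{Z_n(j)}.\tag{1}$$
The critical point is $\sigma=1$. For $d=1$ this is the fully connected model of [1, 20], with the input left on during silence. The underlying finite Markov chain can reach silence from every state. It therefore has a unique stationary law, which we use throughout.

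### 2.2 The recording

Fix a non-zero vector $r\ge0$. Each spike of population $i$ is recorded independently with probability $pr_i$. Bin $j$ consists of the steps $(j-1)b+1,\dots,jb$ and contains $Y_j$ recorded spikes. The number $\mu=EY_1$ is the bin width in units of the mean interval between recorded spikes. The usual choice is $\mu=1$ [2].

An *avalanche* is a maximal run of non-empty bins. Its duration $T$ is its number of bins, and its size $S$ is its number of recorded spikes. We write $\mathbf P$ for the law of the avalanche starting in bin $1$, given $Y_0=0<Y_1$. By the ergodic theorem, $\mathbf P$ is the histogram of a long recording.

### 2.3 Parameters and regime

Let $u,w$ be left and right Perron vectors of $A$, normalized by $\langle u,w\rangle=\langle r,w\rangle=1$. Put
$$v=\sum_iu_i^2w_i,\qquad q=\big(\varrho+\tfrac12\big)\sum_iu_iw_i^2,\qquad \theta=\frac{2\langle u,\phi\rangle}{v}.$$
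For one population, $\theta=2\phi$. The natural scale of the activity and of its correlation time is
$$\Omega=\big(|1-\sigma|+N^{-1/2}\big)^{-1}.$$
All limits are taken along sequences $(N,\sigma,p,b)$ that satisfy the following conditions, for fixed $a,C_0>0$.

- **(H1)** $\Omega\to\infty$ and $\sigma\le1+C_0N^{-1/2}$.
- **(H2)** $\mu\ge1/C_0$.
- **(H3)** $pb^2\le\Omega^{-a}$.

For example, $p=1/\Omega$ and $1\le b\le\Omega^{1/3}$ are allowed. For bounded $\mu$, (H3) says that $b=O(\Omega^{1-a})$.

Define
$$\kappa=\frac{2(1-\sigma)}{vpb},\qquad \chi=\frac{2q}{vN(pb)^2},\qquad \eta=\frac{vpb^2}{2},\qquad \ell=\log\frac1\eta,$$
$$g(x)=x^{\theta-1}e^{-\kappa x-\chi x^2/2},\qquad K=\int_0^\infty e^{-x}(1-e^{-x})\,g(x)\,dx.$$
We will see that $\ell\asymp\log\Omega$. Three durations, measured in bins, will matter:
$$t_1=\frac1{\eta\ell},\qquad t_2=\frac{\ell}{\eta},\qquad t_3=\frac{\Omega}{b}.$$
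We write $x\ll y$ for $x/y\to0$. A tail of order $t^{1-\alpha}$, up to logarithmic factors, is said to have exponent $\alpha$.

## 3 Results and interpretation

Throughout this section we assume (H1)–(H3). Full statements and proofs are in the Appendix.

### 3.1 Impact of input when bins match the firing rate

Let $\mu$ converge to a finite limit, and suppose $(1-\sigma)\sqrt N\gg\log\Omega$. The network is then slightly subcritical. We prove that $\kappa\sim\theta/\mu$ and that, for $1\ll t\ll t_1$ and $1\ll s\ll1/\eta$,
$$\mathbf P(T\ge t)\sim\frac{\Gamma(1+\kappa)}{K}\,\frac{(\log t)^{\theta-1}}{t^{1+\kappa}},\qquad \mathbf P(S\ge s)\sim\frac{\Gamma(1+\kappa)}{K}\,\frac{(\log s)^{\theta+\kappa}}{s^{1+\kappa}}\tag{2}$$
(Theorem E.1). **Both exponents therefore converge to $2+\theta/\mu$.** The power law is cut off at $t_1$, with the cutoff function given in Theorem D.4.

The mechanism is as follows. The expected count in a bin is a slow variable whose density is approximately proportional to $g$. A bin with expected count $x$ is empty with probability about $e^{-x}$, so a run of $t$ bins needs $x\approx\log t$. The exponential tail of $g$ thus becomes a power of $t$.

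In this regime, (2) confirms the suggestion of [1] that cutting raises the exponent. It also shows what adaptive binning [21] can achieve. At fixed $\mu$, a change of firing rate caused by $\sigma$ or $p$ leaves the limiting law unchanged. A change caused by the input alters the exponent. Connectivity enters the limiting law only through $\theta$.

### 3.2 Finite size effects at the critical point

Keep $\mu$ bounded, but let $|1-\sigma|=O(N^{-1/2})$, which includes $\sigma=1$. Saturation now gives $g$ a Gaussian tail. For fixed $\gamma>0$ and $1\ll t\le\eta^{\gamma-1}$,
$$\log\mathbf P(T\ge t)\sim\log\mathbf P(S\ge t)\sim-\frac\chi2(\log t)^2,\qquad \chi\asymp1\tag{3}$$
(Theorem E.1). Under the standard analysis, the slightly subcritical network shows a power law, while the exactly critical network shows a log-normal tail.

### 3.3 Wider bins

If $\mu\gg\ell$, then $t_2\ll t_3$, and Theorem D.4 gives
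$$K\,\mathbf P(T\ge t)\sim\begin{cases}(\log t)^{\theta-1}\,t^{-1},&1\ll t\ll t_1,\\ \ell^{\theta-1}\,(\pi t_1t)^{-1/2},&t_1\ll t\ll t_2,\\ \eta^\theta t^{\theta-1}/\Gamma(1-\theta),&t_2\ll t\ll t_3,\quad\theta<1.\end{cases}\tag{4}$$
The theorem also determines the sizes.

| Window | Size exponent | Duration exponent | Typical size at duration $T$ |
|---|---|---|---|
| I | $2$ | $2$ | $T\log T$ |
| II | $3/2$ | $3/2$ | $T\log T$ |
| III ($\theta<1$) | $(3-\theta)/2$ | $2-\theta$ | of order $\eta T^2$ |

Only window III carries the known exponents of the fully observed driven process [9–11]. It is non-empty exactly when $\mu\gg\log\Omega$, so logarithmic coarse-graining marks the onset of this quadratic scaling window. In this window the value $5/4$ occurs only for $\theta=1/2$. The size exponent $3/2$ of window II appears for every input strength and comes from a first-passage problem.

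The function $T\log T$ has log–log slope $1+1/\log T$, which is $1.29$ at $T=30$. This is suggestively close to measured values [4], although our theorems are asymptotic and give no error bound at such durations.

## 4 Conclusion

In a sparsely recorded, driven branching network, scale-free statistics survive the complete loss of timescales separation. With bins matched to the firing rate, they reflect the stationary distribution of the activity. Wider bins reveal first its small fluctuations and then, for $\theta<1$, its excursions from silence. Bin-dependent exponents, log-normal tails, nearly linear size–duration scaling and the return of quadratic scaling all arise in one model.

We have not treated durations beyond $t_2$ when $\theta\ge1$, or the crossover functions at $t_2$ and $t_3$. Sparse or spatial graphs, inhibition, and recording from a fixed set of neurons are also outside our assumptions.

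## Appendix

Positive constants $c,C$ depend only on fixed data and may change from line to line. An event is *overwhelming* if its complement has probability at most $e^{-\Omega^c}$. We write $F\prec G$, or $F=O_\prec(G)$, if $|F|\le\Omega^\gamma G$ is overwhelming for every $\gamma>0$. By stationarity, such estimates hold simultaneously at any $\Omega^C$ times.

### A The slow variable

Let $\mathcal F_n$ be generated by $Z$ up to time $n$. Put
$$U_n=\langle u,Z_n\rangle,\quad \delta=pb,\quad X_n=\delta U_n,\quad L=\delta\Omega,\quad \Delta=\eta/b,\quad B(x)=\theta-\kappa x-\chi x^2 .$$
We show that $X$ moves like the diffusion with generator $\mathcal Lf=xf''+Bf'$, one step taking time $\Delta$. Without input, this is the familiar diffusion of a critical epidemic [22].

**Lemma A.1.** $Ee^{cU_0/\Omega}\le C$.

*Proof.* Let $\lambda=\phi+\sigma AZ_n$ and $m=E[Z_{n+1}\mid\mathcal F_n]$. Then $\Pi_i=1-\exp(-\lambda_i/N+O(\lambda_i/N^2))$. Since $m_i\le N\Pi_i$ and $\lambda_i\le CN$,
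$$\langle u,m\rangle\le\sigma U_n+C-cU_n^2/N .$$
For large $C_1$, this is at most $(1-c/\Omega)U_n$ when $U_n\ge C_1\Omega$. To see this, use the linear term if $1-\sigma\ge N^{-1/2}$, and the quadratic term with (H1) otherwise. When $U_n<C_1\Omega$, it is at most $U_n+C$.

For $0\le s\le1$, the binomial law gives $E[e^{sU_{n+1}}\mid\mathcal F_n]\le\exp((s+Cs^2)\langle u,m\rangle)$. Take $s$ to be a small multiple of $1/\Omega$. The bound is then at most $e^{sU_n}(1-c/\Omega)$ in the first case and $e^{sU_n}(1+C/\Omega)$ in the second. Stationarity gives $E[e^{sU_0};U_0\ge C_1\Omega]\le C$. ∎

In particular $\mu\le CL$, so $L\ge c$ by (H2). The definitions and the lemma now give
$$\frac c\Omega\le\delta\le\Omega^{-a},\quad \ell\asymp\log\Omega,\quad |\kappa|+\sqrt\chi\asymp\frac1L,\quad \kappa\ge-C\sqrt\chi,\quad P\big(X_0>\tfrac12L\ell^3\big)\le Ce^{-c\ell^3}.\tag{5}$$
It follows that $g(x)\le Cx^{\theta-1}$, $K\asymp1$ and $\mathcal Z:=\int_0^\infty g\asymp L^\theta$.

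**Lemma A.2.** Let $\xi_n=X_{n+1}-X_n$ and $e_n=(\delta X_n+\delta^2)^{1/2}$. Then
$$E[\xi_n\mid\mathcal F_n]=\Delta\big(B(X_n)+O_\prec(\Omega^{-1/2})\big),\qquad E[\xi_n^2\mid\mathcal F_n]=\Delta\big(2X_n+O_\prec(e_n)\big),$$
$$\xi_n\prec e_n,\qquad E[|\xi_n|^3\mid\mathcal F_n]\prec e_n^3,\qquad \delta\langle r,Z_n\rangle-X_n\prec e_n .$$

*Proof.* Write $\bar U=U+1$. We have $U_n\prec\Omega$, $|1-\sigma|\le1/\Omega$ and $N\ge\Omega^2$. Expanding (1) gives
$$m_i=\lambda_i-\frac{\lambda_i^2}{2N}-\frac{\lambda_i}{N}\sum_{j<\varrho}Z_{n-j}(i)+O_\prec(\Omega^{-1}).\tag{6}$$
In particular $m=AZ_n+O_\prec(1)$. By Bernstein's inequality, $Z_{n+1}=AZ_n+O_\prec(\bar U_n^{1/2})$. Hence $U_{n+1}-U_n\prec\bar U_n^{1/2}$ and $\bar U_{n+1}^{1/2}-\bar U_n^{1/2}\prec1$.

Iterate over $n_0=\lceil\ell^2\rceil$ steps, using $A^{n_0}=wu^{\mathsf T}+O(\Omega^{-1})$. This gives
$$Z_{n-j}=U_nw+O_\prec(\bar U_n^{1/2}),\qquad 0\le j\le\varrho,$$
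and so the last claim. Substituting in (6),
$$\langle u,m\rangle=\sigma U_n+\langle u,\phi\rangle-qU_n^2/N+O_\prec(\Omega^{-1/2}).$$
The conditional variance of $U_{n+1}$ is $\sum_iu_i^2m_i(1-\Pi_i)=vU_n+O_\prec(\bar U_n^{1/2})$. Its centered absolute third moment is $O(\bar U_n^{3/2})$. Finally $\langle u,m\rangle-U_n\prec1$. Rescaling by $\delta$ proves the lemma. ∎

We record three further estimates. First, $E[e^{s(\xi_n-E[\xi_n|\mathcal F_n])}\mid\mathcal F_n]\le e^{Cs^2e_n^2}$ for $|s|\le1/\delta$. Let $M_n$ be the martingale part of $X_n-X_0$, stopped when $X$ exceeds a level $x\ge1$. The exponential maximal inequality gives, for $t\ge1$ and $0<z\le x$,
$$P\Big(\max_{n\le tb}|M_n|\ge z\Bigm|\mathcal F_0\Big)\le2\exp\Big(-\frac{cz^2}{\eta tx}\Big).\tag{7}$$

Second, given $Z$, the $Y_j$ are independent sums of independent Bernoulli variables. Write $h_j=E[Y_j\mid Z]$ and $P(Y_j=0\mid Z)=e^{-H_j}$, so that $H_j=h_j(1+O(p))$. Let $\hat X_j$ be the average of $X$ over bin $j$. Always $h_j\le C\hat X_j$. By Lemma A.2, overwhelmingly,
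$$|h_j-\hat X_j|+|H_j-\hat X_j|\le\Omega^{-c}(1+\hat X_j)\qquad(1\le j\le\Omega^2).\tag{8}$$

Third, $E[U_{n+1}^2\mid\mathcal F_n]\le(\sigma U_n+C)^2$. Since $b\le C\Omega$ and $\delta b\le1$, iterating with Minkowski's inequality gives
$$E[Y_1^2\mid\mathcal F_0]\le C(1+X_0)^2 .\tag{9}$$

### B The stationary law

Weak convergence of $X_0$ is not enough, because we need relative accuracy far into the tail. We apply the generator form of Stein's method [23] locally. Put $x_-=\Omega^{-a/5}$.

**Lemma B.1.** Uniformly over intervals $I\subset[x_-/2,L\ell^3]$ whose endpoints have ratio at least $1+\ell^{-10}$,
$$\mathcal Z\,P(X_0\in I)\sim\int_Ig .$$
Moreover, $\mathcal ZP(X_0\le x_-)\to0$ and $\mu\sim\mathcal Z^{-1}\int_0^\infty xg(x)\,dx\asymp L$.

*Proof.* Let $\varepsilon=\ell^{-20}$ and $x_j=e^{j\varepsilon}$. Choose a smooth $\psi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. Put
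$$\psi_j(x)=\psi(\varepsilon^{-1}\log x-j),\qquad \nu_j=\frac{E[\psi_j(X_0)/g(X_0)]}{\int\psi_j}+e^{-\ell^7}.$$
Let $J=\{j:\Omega^{-a/4}\le x_j\le3L\ell^3\}$. On this range $|\log g|+|xg'/g|\le C\ell^6$. Thus $g$ is constant up to a factor $1+o(1)$ on relative scale $\ell^{-10}$, and $e^{-\ell^7}\le\nu_j\le e^{C\ell^6}$.

*Step 1: neighboring values.* For $j\in J$, define
$$G(x)=\int_0^x\Big(\frac{\psi_j}{\int\psi_j}-\frac{\psi_{j+1}}{\int\psi_{j+1}}\Big),\qquad f'=\frac{G}{xg}.$$
Since $(xg)'=Bg$, we have $\mathcal Lf=G'/g$, and so $E\mathcal Lf(X_0)=\nu_j-\nu_{j+1}$. The derivatives of $f$ are supported in $[x_{j-1},x_{j+2}]$, and $|f^{(i)}|\le C\varepsilon^{1-i}x_j^{-i}/g(x_j)$ for $i=1,2,3$.

Expand the identity $E[f(X_1)-f(X_0)]=0$ to second order and apply Lemma A.2. As $\xi_0\prec e_0$, overwhelmingly only $X_0\in[x_{j-2},x_{j+3}]$ contributes. For every $\gamma>0$ we obtain
$$|\nu_j-\nu_{j+1}|\le\Omega^{\gamma}\Big(\Omega^{-1/2}+\sqrt{\delta/x_j}\Big)\frac{P(x_{j-2}\le X_0\le x_{j+3})}{x_jg(x_j)}+e^{-\Omega^c}.$$
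The exceptional events are absorbed in the last term by Cauchy–Schwarz and Lemma A.1. Since $\delta/x_j\le\Omega^{-3a/4}$,
$$|\nu_j-\nu_{j+1}|\le\Omega^{-c}\sum_{|i-j|\le3}\nu_i .\tag{10}$$

*Step 2: the $\nu_j$ are nearly constant.* Take $j$ with $x_-/4\le x_j\le2L\ell^3$. Let $i_*$ maximize $2^{-|i-j|}\nu_i$ over $J$. The a priori bounds give $|i_*-j|\le C\ell^7$, so $i_*$ is far from the ends of $J$.

Maximality gives $\nu_i\le2^{|i-i_*|}\nu_{i_*}$. Then (10) gives $\nu_{i_*\pm1}=\nu_{i_*}(1+O(\Omega^{-c}))$. This forces $i_*=j$, since otherwise a step towards $j$ would increase the maximized quantity. There are only $O(\ell^{21})$ such indices $j$, so $\nu_j\sim\nu_0$ uniformly. Bounding $1_I$ above and below by sums of the $\psi_j$ yields
$$P(X_0\in I)=\big((1+o(1))\nu_0+O(e^{-\ell^7})\big)\int_Ig .$$

*Step 3: normalization.* Take $f$ with $f'\ge0$, $f'=1$ on $[0,x_-]$, $f'=0$ beyond $2x_-$, and $|f''|\le C/x_-$. On $[0,2x_-]$ we have $B\ge\theta/2$. In $E[f(X_1)-f(X_0)]=0$, the linear term is therefore at least $c\Delta P(X_0\le x_-)$. The remainder is at most $C\Delta P(x_-/2\le X_0\le3x_-)$ in absolute value. Both bounds hold up to $e^{-\Omega^c}$.

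Hence $P(X_0\le x_-)=o(\nu_0)$. Since the total mass is $1$, the tail bound in (5) gives first $\nu_0\ge c/\mathcal Z$, and then $\nu_0\mathcal Z\to1$. The formula for $\mu$ follows from this, the last estimate of Lemma A.2, and the uniform integrability of $X_0/L$. ∎

### C Short avalanches

Let $\rho=P(Y_0=0<Y_1)$.

**Theorem C.1.** Assume (H1)–(H3) and fix $\gamma\in(0,1)$. Then $\mathcal Z\rho\sim K$. Uniformly in integers $1\le t\le\eta^{\gamma-1}$,
$$\mathbf P(T\ge t)\sim\frac1K\int_0^\infty e^{-x}(1-e^{-x})^tg(x)\,dx,\qquad \mathbf P(T=t)\sim\frac1K\int_0^\infty e^{-2x}(1-e^{-x})^tg(x)\,dx .$$
For fixed $s\ge t\ge1$, with ${s\brace t}$ a Stirling number of the second kind,
$$\mathbf P(T=t,S=s)=\frac{t!}{s!\,K}{s\brace t}\int_0^\infty x^se^{-(t+2)x}g(x)\,dx+o(1).$$

*Proof.* By stationarity,
$$\rho\,\mathbf P(T\ge t)=E\Big[e^{-H_1}\prod_{j=2}^{t+1}(1-e^{-H_j})\Big].$$
The first integral in the theorem is at least $e^{-C\log^2(t+1)}$, as one sees on $[\log t+1,\log t+2]$. Since $\mathcal Z\le\Omega^C$, errors of size $e^{-c\ell^3}$ are negligible.

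If $\ell^3<X_0\le L\ell^3$, the drift during one bin is $O(\eta\ell^6)$. By (7) and (8), $H_1\ge\ell^3/3$ overwhelmingly. Together with (5), this disposes of $X_0>\ell^3$.

If $X_0=x\le\ell^3$, the drift during $t+2$ bins is $O(\eta^\gamma\ell^6)$. Apply (7) with $z=\eta^{\gamma/3}$, and then (8). For some $c_1>0$, overwhelmingly, $h_j$ and $H_j$ lie within $\Omega^{-c_1}$ of $x$ for all $j\le t+2$.

Put $c_2=\min(c_1,a)/5$. The range $x\le\Omega^{-c_2}$ contributes at most $C(2\Omega^{-c_2})^t/\mathcal Z$. The range $te^{-x}>\ell^3$ contributes at most $e^{-\ell^3/2}$. Both are negligible, as are the corresponding parts of the integral.

On the remaining range, the expression inside the expectation is $(1+o(1))e^{-x}(1-e^{-x})^t$ uniformly. This function is nearly constant on relative scale $\ell^{-10}$, so Lemma B.1 gives
$$\mathcal Z\rho\,\mathbf P(T\ge t)\sim\int_0^\infty e^{-x}(1-e^{-x})^tg(x)\,dx .$$
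Taking $t=1$ identifies $\rho$. An extra factor $e^{-H_{t+2}}$ gives the second formula. For the third, given $Z$, each $Y_j$ is within total variation $Cph_j$ of a Poisson variable with mean $h_j$. Sum the Poisson probabilities and integrate in the same way. ∎

### D The three windows

**Definition D.1.** A sequence $t\to\infty$ lies in

- *window I* if $t/t_1\to\omega\in[0,\infty)$ and $\kappa+\chi\log t$ has a finite limit $k$;
- *window II* if $t_1\ll t\ll t_2$ and $(\kappa+\chi\log t_1)\sqrt{t/t_1}$ has a finite limit $k$ (here we put $\omega=1$);
- *window III* if $\theta<1$ and $t_2\ll t\ll t_3$.

To each window we attach a level $x_*$, a width $\Lambda$, a typical count $\bar x$ and a mass $Q$.

| Window | $x_*$ | $\Lambda$ | $\bar x$ | $Q$ |
|---|---|---|---|---|
| I | $\log t$ | $1$ | $x_*$ | $g(x_*)$ |
| II | $\log t_1$ | $\sqrt{t/t_1}$ | $x_*$ | $\Lambda g(x_*)$ |
| III | $0$ | $\eta t$ | $\Lambda$ | $\Lambda^\theta$ |

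In I and II we have $\Lambda\ll x_*$, $te^{-x_*}=\Lambda^2$, $\eta tx_*/\Lambda^2\to\omega$ and $(\kappa+\chi x_*)\Lambda\to k$. By (5), $\kappa\Lambda\ge-o(\sqrt{\chi x_*\Lambda})$. Hence $\kappa\Lambda$ and $\chi x_*\Lambda$ are bounded, and $k\ge0$. In III we have $\ell\ll\Lambda\ll L$ and $t=e^{o(\Lambda)}$. In all three windows, therefore,
$$\eta t\le C\Lambda,\quad \eta tx_*\le C\Lambda^2,\quad (|\kappa|+\chi x_*)\Lambda\le C,\quad \eta t|\kappa|+\chi\Lambda^2\to0,\quad Q/\mathcal Z\ge\Omega^{-C}.\tag{11}$$

Put $y_s=(X_{\lfloor stb\rfloor}-x_*)/\Lambda$. By Lemma B.1, $\mathcal ZP(y_0\in I)/Q\to\mathsf m(I)$ for bounded intervals $I$. Here $\mathsf m(dy)=e^{-ky}dy$ in I and II, and $\mathsf m(dy)=y^{\theta-1}1_{y>0}\,dy$ in III.

We view avalanches from a fixed bin, which avoids analyzing how they start. Let $D$ be the number of consecutive non-empty bins starting with bin $1$, and let $R=Y_1+\dots+Y_D$.

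**Lemma D.2.** Condition on $|y_0|\le M$, for fixed $M$. Then $y$ converges in law to the following process, with initial law proportional to $\mathsf m$ on $[-M,M]$. Here $W$ is a standard Brownian motion.

- In I and II, $y_s=y_0-V_s$, where $V_s=k\omega s+\sqrt{2\omega}\,W_s$.
- In III, $dy=\theta\,ds+\sqrt{2y}\,dW$.

In I, let $\zeta$ be the lifetime under killing at rate $e^{-y_s}$. In II and III, let $\zeta$ be the hitting time of $(-\infty,0]$. Jointly with $y$,
$$\Big(\frac Dt,\frac R{t\bar x},\frac{Y_1}{\bar x}\Big)\Rightarrow(\zeta,\zeta,1)\ \text{ in I and II},\qquad \Big(\frac Dt,\frac R{t\bar x},\frac{Y_1}{\bar x}\Big)\Rightarrow\Big(\zeta,\int_0^\zeta y_s\,ds,\ y_0\Big)\ \text{ in III}.$$

*Proof.* By (11), overwhelming events remain so after conditioning. While $y$ is bounded, Lemma A.2 gives drift $\eta tB(X)/\Lambda+o(1)$ and variance $2\eta tX/\Lambda^2+o(1)$ per unit of $s$. These converge locally uniformly to the stated coefficients. The sum of the conditional absolute third moments tends to $0$, and the limit equations are well posed. These are the conditions of the diffusion approximation theorem [24, Theorem 7.4.1], which gives convergence of $y$.

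Next, $P(D\ge n\mid Z)=\prod_{j\le n}(1-e^{-H_j})$. In I and II, (8) gives
$$e^{-H_j}=t^{-1}\Lambda^2e^{-\Lambda(y_{j/t}+o(1))}.$$
In I, the product up to $st$ therefore converges to $\exp(-\int_0^se^{-y})$. In II, it tends to $1$ if $\min_{[0,s]}y>0$, and to $0$ if this minimum is negative. This identifies the limit of $D/t$.

In III, fix a small $\beta>0$. Until $X$ first falls below $\beta\Lambda$, completed bins have $H_j\ge\beta\Lambda/2$. Since $t=e^{o(\Lambda)}$, none of them is empty, with probability tending to $1$.

We show that an empty bin follows soon afterwards. Put $\vartheta=(1-\theta)/2$. The second-order Taylor remainder of $(1+z)^\vartheta$ is $O(|z|^3)$ on $[-1,\infty)$. For $1\le X_n\le\Lambda$, Lemma A.2 therefore gives, overwhelmingly,
$$E[X_{n+1}^\vartheta-X_n^\vartheta\mid\mathcal F_n]=\Delta\vartheta X_n^{\vartheta-1}\big(\theta+\vartheta-1+o(1)\big)\le-c\Delta\Lambda^{\vartheta-1}.$$
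Stop when $X$ leaves $[1,\Lambda]$ or this estimate fails. By optional stopping, the probability of an upward exit is at most $\beta^\vartheta$. The mean time taken is at most $C\beta^\vartheta t$ bins.

Once $X\le1$, (7) keeps it below $2$ for $\ell=o(t)$ bins, with probability tending to $1$. One of these bins is then empty with probability tending to $1$. Letting $\beta\to0$ gives $D/t\Rightarrow\zeta$.

Finally, $h_j/\bar x=1+o(1)$ in I and II, and $h_j/\bar x=y_{j/t}+o(1)$ in III. Given $Z$, the $Y_j$ are independent with variance at most $h_j$. As $\bar x\to\infty$ and $\zeta<\infty$ almost surely, Kolmogorov's inequality gives the limits of $R$ and $Y_1$. ∎

Fix $0<s_1<s_2$. Let $\mathcal N$ be the number of integers in $(R-Y_1,R]\cap(s_1t\bar x,s_2t\bar x]$. Let $\mathcal E$ be the event that $s_1t<D\le s_2t$ or $\mathcal N>0$.

**Lemma D.3.** In each window,
$$\lim_{M\to\infty}\ \limsup\ \frac{\mathcal Z}{Q}\,E\Big[1+\frac{Y_1}{\bar x};\ \mathcal E,\ |y_0|>M\Big]=0 .$$

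*Proof.* By (5), (9) and (11), we may restrict to $X_0\le L\ell^3/2$ and to any overwhelming event. For $j\ge1$, Lemma B.1 and the form of $g$ then give
$$\mathcal ZP(j\le y_0\le2j)\le CQj^Ce^{o(1)j-\chi\Lambda^2j^2/2},\qquad \mathcal ZP(-j\le y_0<0)\le CQe^{Cj}.\tag{12}$$
For the second bound with $j\Lambda>x_*/2$, use $\mathcal ZP(X_0\le x_*)\le Cx_*^\theta$ and $Q\ge\Lambda x_*^{\theta-1}e^{-Cx_*/\Lambda}$.

*High start.* Let $y_0=y>M$, and suppose $\chi\Lambda^2y\le\gamma_0$ for a small constant $\gamma_0$. Consider the first $t'=\lceil3s_2t\rceil$ bins. While $|X-X_0|\le y\Lambda/2$, (11) bounds the accumulated drift by
$$C\Lambda+(o(1)+C\gamma_0)\,y\Lambda\le y\Lambda/4 .$$
By (7), $X$ stays in this range except with conditional probability $2e^{-cy}$. Then $h_j,H_j\ge x_*+y\Lambda/3$ for all $j\le t'$.

Given such a path, one of these bins is empty with probability at most $t'e^{-x_*-y\Lambda/3}\le Ce^{-y/4}$. By Chernoff's bound, $Y_2+\dots+Y_{t'}\le s_2t\bar x$ has probability at most $e^{-cy}$. If neither occurs, $\mathcal E$ fails. So $\mathcal E$ has conditional probability at most $Ce^{-cy}$.

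If instead $\chi\Lambda^2y>\gamma_0$, the dyadic block containing $y$ already has mass at most $CQe^{-cy}/\mathcal Z$, by (12).

*Low start.* Let $y_0=-y<-M$. This is possible only in I and II, and then $y\le x_*\le t$. Consider $t'=\lfloor s_1t/2\rfloor$ bins. While $X\le x_*$, the accumulated drift is $O(\Lambda)$. By (7) and (8), except with conditional probability $2e^{-cy^2}$, we have $h_j,H_j\le x_*-y\Lambda/3$ for all $j\le t'$.

Given such a path, all these bins are non-empty with probability at most $\exp(-ce^{y/3})$. Their total count exceeds $s_1tx_*$ with probability at most $e^{-ctx_*}\le e^{-cy^2}$. If neither occurs, $\mathcal E$ fails. So $\mathcal E$ has conditional probability at most $Ce^{-cy^2}$.

Conditional Cauchy–Schwarz and (9) account for the weight $Y_1/\bar x$, at the cost of a factor $C(1+|y_0|)$ and a smaller $c$. Summing over dyadic blocks with (12) proves the lemma. ∎

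Define
$$\Phi(k,\omega)=\Gamma(1+k)\,E\Big[\Big(\int_0^1e^{k\omega s+\sqrt{2\omega}W_s}ds\Big)^{-1-k}\Big],\qquad \Psi(k)=\frac12\int_0^\infty ye^{-(y+k)^2/4}dy .$$
Note that $\Phi(k,0)=\Gamma(1+k)$ and $\Psi(0)=1$.

**Theorem D.4.** Assume (H1)–(H3). In window I,
$$\mathbf P(T\ge t)\sim\mathbf P(S\ge t\log t)\sim\frac{g(\log t)}{Kt}\,\Phi(k,\omega).$$
In window II,
$$\mathbf P(T\ge t)\sim\mathbf P(S\ge t\log t)\sim\frac{g(\log t_1)}{K\sqrt{\pi t_1t}}\,\Psi(k).$$
In window III,
$$\mathbf P(T\ge t)\sim\frac{\eta^\theta t^{\theta-1}}{K\,\Gamma(1-\theta)},\qquad \mathbf P(S\ge\eta t^2)\sim\frac{2^\theta\eta^\theta t^{\theta-1}}{K\,\Gamma(\frac{1-\theta}2)} .$$
Given $t\le T\le2t$, the ratio $S/(T\log T)$ tends to $1$ in probability in I and II. Under the same conditioning, $\log(S/(\eta T^2))$ is tight in III.

*Proof. Step 1: from a fixed bin to avalanches.* An avalanche has a $j$-th bin from its end exactly when $T\ge j$. It has a $j$-th spike from its end exactly when $S\ge j$. Summing over its starting bin, stationarity gives, for $j\ge1$,
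$$P(D=j)=\rho\,\mathbf P(T\ge j),\qquad P(R-Y_1<j\le R)=\rho\,\mathbf P(S\ge j).\tag{13}$$
Let $f$ be the density of $\zeta$ on $(0,\infty)$ when $y_0$ is distributed according to $\mathsf m$. In I and II put $\tilde f=f$. In III let $\tilde f$ be the density of $\int_0^\zeta y_s\,ds$ under the initial measure $y\,\mathsf m(dy)$.

Sum (13) over $j$. Apply Lemmas D.2 and D.3, the uniform integrability given by (9), and $\mathcal Z\rho\sim K$. This yields
$$\frac KQ\sum_{s_1t<j\le s_2t}\mathbf P(T\ge j)\to\int_{s_1}^{s_2}f,\qquad \frac K{Q\bar x}\sum_{s_1t\bar x<j\le s_2t\bar x}\mathbf P(S\ge j)\to\int_{s_1}^{s_2}\tilde f .$$
The summands are monotone, and Step 2 shows that $f$ and $\tilde f$ are continuous and positive. Hence, locally uniformly in $s>0$,
$$\mathbf P(T\ge st)\sim\frac{Qf(s)}{Kt},\qquad \mathbf P(S\ge st\bar x)\sim\frac{Q\tilde f(s)}{Kt}.\tag{14}$$

*Step 2: the densities.* In I, put $\mathcal A_s=\int_0^se^{V_z}dz$. Then
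$$f(s)=\int_{\mathbb R}e^{-ky}E\big[e^{V_s-y}\exp(-e^{-y}\mathcal A_s)\big]dy=\Gamma(1+k)\,E\big[e^{V_s}\mathcal A_s^{-1-k}\big].$$
Reverse time by setting $\tilde V_z=V_{s-z}-V_s$. The last expectation becomes $E[e^{k\tilde V_s}(\int_0^se^{\tilde V})^{-1-k}]$. The weight $e^{k\tilde V_s}$ has mean $1$ and changes the drift of $\tilde V$ from $-k\omega$ to $k\omega$. Thus $f(s)=\Gamma(1+k)E\mathcal A_s^{-1-k}$, and $f(1)=\Phi(k,\omega)$.

In II, the Brownian first-passage density gives
$$f(s)=\int_0^\infty e^{-ky}\frac{y}{\sqrt{4\pi s^3}}e^{-(y-ks)^2/(4s)}dy=\frac{\Psi(k\sqrt s)}{\sqrt{\pi s}} .$$

In III we use the following fact [25]. A Bessel process of dimension $n\in(0,2)$ started at $z$ hits zero at a time distributed as $z^2/(2\mathcal G_{1-n/2})$, where $\mathcal G_\alpha$ is a gamma variable of shape $\alpha$. The process $\sqrt{2y}$ is Bessel of dimension $2\theta$. In the clock $\int y\,ds$, the process $y/\sqrt2$ is Bessel of dimension $1+\theta$. Therefore
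$$\zeta\overset{d}{=}\frac{y_0}{\mathcal G_{1-\theta}},\qquad \int_0^\zeta y_s\,ds\overset{d}{=}\frac{y_0^2}{4\,\mathcal G_{(1-\theta)/2}} .$$
Integrating against $y^{\theta-1}dy$ and $y^\theta dy$ respectively,
$$f(s)=\frac{s^{\theta-1}}{\Gamma(1-\theta)},\qquad \tilde f(s)=\frac{2^\theta s^{(\theta-1)/2}}{\Gamma(\frac{1-\theta}2)} .$$
Since $x_*\sim\log t$ in I and II, (14) gives all the tail formulas.

*Step 3: size at a given duration.* In each window $f(1)>f(2)$, so $\mathbf P(t\le T\le2t)\asymp Q/t$.

In I and II, fix a small $\gamma>0$. Call a bin *bad* if, with $D$ and $R$ counted from it, $|R/(Dx_*)-1|>\gamma$. Apply Lemmas D.2 and D.3 with $s_1=1/2$ and $s_2=4$, and sum over the starting bin as in (13). The expected number of bad bins per avalanche with $t/2<D\le4t$ is $o(Q)$. The expected number of spikes in bad bins whose rank from the end lies in $(tx_*/2,4tx_*]$ is $o(Qx_*)$.

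Suppose $t\le T\le2t$. If $S<(1-3\gamma)Tx_*$, the first $\gamma T$ bins are bad. If $S>(1+3\gamma)Tx_*$, all spikes of rank between $(1+2\gamma)Tx_*$ and $(1+3\gamma)Tx_*$ lie in bad bins. By Markov's inequality, both events have probability $o(Q/t)$.

In III, (14) bounds the upper tail of $S/(\eta t^2)$. If $T\ge t$ and $S\le\gamma\eta t^2$, then at least $t/2-1$ bins have $t/2<D\le t$ and $R\le\gamma t\Lambda$. The limiting mass of such bins tends to $0$ with $\gamma$, because $\int_0^\zeta y>0$. Markov's inequality gives tightness. ∎

**Remark.** For $k>0$, the function $\Phi$ is an exponential cutoff. For $\omega\ge2$, let $I_1$ and $I_2$ be the integrals of $e^V$ over $[0,1/\omega]$ and $[1-1/\omega,1]$. Then $\mathcal A_1^{-1-k}\le I_1^{-1-k/2}I_2^{-k/2}$. Independence of increments and scaling give $\Phi(k,\omega)\le C_k\,\omega^{1+k}e^{-k^2\omega/4}$.

**Remark.** By Lemma B.1, $t_3/t_2\asymp\mu/\ell$. If $\mu\gg\ell$, then (5) gives $|\kappa|+\sqrt\chi\ll1/\ell$. Hence $k=0$ in windows I and II, and $g(x_*)\sim x_*^{\theta-1}$. This proves (4) and the table in Section 3.3.

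### E Bins matched to the firing rate

**Theorem E.1.** Assume (H1)–(H3), and let $\mu$ converge to a finite limit.

1. If $(1-\sigma)\sqrt N\gg\log\Omega$, then $\kappa\sim\theta/\mu$, and (2) holds for $1\ll t\ll t_1$ and $1\ll s\ll1/\eta$.
2. If $|1-\sigma|=O(N^{-1/2})$, then (3) holds for $1\ll t\le\eta^{\gamma-1}$, for each fixed $\gamma\in(0,1)$.

*Proof.* By Lemma B.1, $L\asymp1$. In the first case, $\kappa\asymp1$ and $\chi\ell^2\to0$, so the same lemma gives $\mu\sim\theta/\kappa$. Apply Theorem D.4 in window I with $\omega=0$. For sizes, solve $s=t\log t$, which gives $t\sim s/\log s\ll t_1$.

In the second case, $\chi\asymp1$ and $\kappa=O(1)$. Fix $\beta\in(0,1)$. In the first integral of Theorem C.1, the range $x\le\beta\log t$ contributes at most $C\exp(-t^{1-\beta})$. The rest contributes at most $\exp(-(1+o(1))\chi\beta^2\log^2t/2)$. The interval $[\log t,\log t+1]$ gives the corresponding lower bound with $\beta=1$. Letting $\beta\to1$ proves (3) for $T$.

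For sizes, $\rho\asymp1$ and $S\ge T$ give
$$\mathbf P(T\ge t)\le\mathbf P(S\ge t)\le\mathbf P(T\ge t^\beta)+Ct\,P(Y_1\ge t^{1-\beta}).$$
Since $h_1\le C\hat X_1$ and $L\asymp1$, Jensen's inequality and Lemma A.1 give $Ee^{cY_1}\le C$. The last term is therefore negligible. Letting $\beta\to1$ completes the proof. ∎
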